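\documentclass[5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Znn}{\mathbb{Z}_{\ge 0}}
\newcommand{\Zpos}{\mathbb{Z}_{>0}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Quota and non-bossiness are incompatible for four states and at least 21 seats, with error bounds for many states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An apportionment solution is non-bossy if a change in one state's population cannot alter the seats of other states unless it also alters that state's own seats. This axiom follows from population monotonicity and from coherence, but it says nothing about the direction in which seats move. Varshney recently showed, without regularity assumptions, that quota and population monotonicity across house sizes are incompatible for four states. We prove that quota already conflicts with non-bossiness for four states at each fixed house size $h\ge21$, even on profiles in which every standard quota is at least one. We then bound the size of the conflict for $n$ states. On profiles with all standard quotas at least one, we construct a non-bossy solution that stays within an absolute constant of every standard quota; nine seats suffice if, in addition, no state has a majority of the population. If standard quotas may be arbitrarily small, every non-bossy solution errs somewhere by $\Omega(\min\{h,\sqrt n\})$ seats.
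\end{abstract}

\end{frontmatter}

\section{Introduction}

An apportionment rule divides the seats of a house among states in proportion to their populations. Two kinds of demand are placed on it. Quota concerns a single census and asks that each state receive its exact entitlement rounded up or down. Monotonicity and coherence concern several censuses and restrict how the allocation may respond to new data. Balinski and Young showed that quota conflicts with population monotonicity for rules satisfying background regularity conditions \cite{by2001}. Coherence has been studied under similar conditions, including anonymity, which make it lead to the divisor methods \cite{by2001,ppr2016}.

Recent work has removed those conditions. G\"olz, Peters, and Procaccia \cite{gpp} proved that quota and population monotonicity are incompatible for five states and ten seats. Varshney \cite{varshney} reached four states by comparing houses of four different sizes. The number of states cannot be lowered, since Webster's method has both properties for three states \cite{by1980}. Varshney also pointed out that his proof uses only a fragment of monotonicity: no seat may pass between two states whose populations stay fixed. This raises two questions. How much of that fragment is needed? And if a weaker axiom still conflicts with quota, how large is the error that it forces?

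We answer the first question with an axiom that contains no monotonicity. Keep the house size fixed and revise the population of one state. If that state keeps its number of seats, we ask that all other states keep theirs. This is the \emph{non-bossiness} of Satterthwaite and Sonnenschein \cite{ss1981}; Thomson \cite{thomson2016} surveys its role in resource allocation. We know of no earlier treatment of its compatibility with quota. There are three main results.
\begin{enumerate}
\item For four states and each fixed $h\ge21$, no non-bossy solution satisfies quota, even if all standard quotas are at least one. The same holds for each larger number of states once $h$ is large enough (Theorems~\ref{thm:four} and~\ref{thm:more}).
\item On that domain, the impossibility cannot be amplified by adding states. For all $n$ and $h$ there is a non-bossy solution whose error is bounded by an absolute constant. If no state has a majority, the constant can be taken to be nine (Theorem~\ref{thm:upper}).
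\item If standard quotas may be arbitrarily small, the impossibility can be amplified: the error must be $\Omega(\min\{h,\sqrt n\})$, even when no state has a majority (Theorem~\ref{thm:lower}).
\end{enumerate}
The first result contains the theorem of \cite{varshney}. The second should be compared with Webster's method, whose worst-case error on the same domains grows linearly in $n$. Error bounds for divisor methods and their randomizations appear in \cite{janson,cembrano}; the third result applies to arbitrary non-bossy solutions.

\section{Model and a projection lemma}

Fix the states $N=\{1,\dots,n\}$ and the house size $h$. A \emph{profile} is a vector $p\in\Zpos^n$, with total $P=\sum_i p_i$ and standard quotas $q_i=hp_i/P$. A \emph{solution} on a set $\D$ of profiles is a map $f:\D\to\Znn^n$ with $\sum_i f_i(p)=h$. It satisfies \emph{quota} if
\[
 |f_i(p)-q_i|<1\qquad\text{for all }p\in\D,\ i\in N.
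\]
Its \emph{error} is the supremum of $|f_i(p)-q_i|$ over $p\in\D$ and $i\in N$. We use two kinds of restricted domain:
\begin{align*}
 \D_\mu&=\{p: q_i\ge\mu\text{ for all }i\},\\
 \M&=\{p: p_i\le P/2\text{ for all }i\}.
\end{align*}
An impossibility on one domain holds on every larger domain. We write $x^+=\max\{x,0\}$.

\begin{definition}[Non-bossiness]
A solution $f$ on $\D$ is non-bossy if, whenever $p,p'\in\D$ differ only in coordinate $k$,
\[
 f_k(p)=f_k(p')\quad\Longrightarrow\quad f(p)=f(p').
\]
\end{definition}

In a violation, some state other than $k$ loses a seat and another gains one, although neither population has changed. Non-bossiness therefore follows from the transfer lemma of \cite{varshney}, restricted to one house size and one changed population. It also follows from \emph{coherence}, under which a group of states with given populations and a given seat total always divides that total in the same way: take the group $N\setminus\{k\}$.

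Webster's solution will serve as a benchmark. It awards seats to the $h$ largest of the numbers $p_i/(t+\frac12)$, $t\in\Znn$, with ties broken by state index. It is coherent, hence non-bossy. Its allocation has the form $a_i=\lambda p_i+e_i$ for a common $\lambda$, with $|e_i|\le\frac12$. Since $a_i-q_i=e_i-(p_i/P)\sum_j e_j$, we obtain the known bound (see \cite{janson})
\begin{equation}
 |a_i-q_i|\le\frac{1+(n-2)p_i/P}{2}\le\frac{n-1}{2}
 \label{eq:webster}
\end{equation}
for $n\ge2$. In particular, it satisfies quota for $n\le3$. The linear growth is real. If $n-2$ states have standard quotas slightly above $\frac32$ and two equal states share the rest of a very large house, each small state receives two seats, and the large states together fall short by almost $(n-2)/2$.

Our impossibility proofs use rational populations. In each proof, the profiles that might be examined form a finite set independent of $f$. Multiplying all of them by one common denominator makes them integral and changes no standard quota.

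\begin{lemma}[Projection]
\label{lem:projection}
Let $f$ be a non-bossy solution on $\D$ that satisfies quota. Let $a=f(p)$ and $0<a_k<h$. Obtain $p'$ from $p$ by replacing $p_k$ with $a_k(P-p_k)/(h-a_k)$, so that
\[
 q_k'=a_k,\qquad q_i'=\frac{(h-a_k)p_i}{P-p_k}\quad(i\ne k).
\]
If $p'\in\D$, then $f(p')=a$.
\end{lemma}

\begin{proof}
As $q_k'$ is an integer, quota gives $f_k(p')=a_k$. Non-bossiness then gives $f(p')=a$.
\end{proof}

We call this operation \emph{projecting} state $k$. It keeps the allocation and shifts the rounding error of state $k$ onto the other states, in proportion to their populations.

\section{A four-state gadget without monotonicity}

\begin{theorem}
\label{thm:four}
Let $n=4$, let $\mu\ge1$ be an integer, and let $h\ge11\mu+10$. No solution on $\D_\mu$ is non-bossy and satisfies quota.
\end{theorem}

\begin{proof}

\

\noindent\emph{A square of profiles.}

Suppose that $f$ has both properties. Put
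\[
 \alpha=4\mu+2,\qquad \beta=4\mu+5,\qquad g=h-3\mu-3,
\]
so that $g\ge8\mu+7$, and consider
\begin{align*}
 X&=(\alpha,\alpha,\alpha,4g), & Y_1&=(\beta,\alpha,\alpha,4g),\\
 Y_2&=(\alpha,\beta,\alpha,4g), & Z&=(\beta,\beta,\alpha,4g).
\end{align*}
The total population is $4h-6$ at $X$, $4h-3$ at $Y_1$ and $Y_2$, and $4h$ at $Z$. The bound on $h$ gives
\begin{equation}
 \frac{h\alpha}{4h-6}=\mu+\frac12+\frac{6\mu+3}{4h-6}<\mu+\frac23,
 \label{eq:small}
\end{equation}
and likewise $h\beta/(4h-3)<\mu+2$. All four profiles lie in $\D_\mu$. In each of them, a state of population $\alpha$ receives $\mu$ or $\mu+1$ seats, and a state of population $\beta$ receives $\mu+1$ or $\mu+2$. Table~\ref{tab:square} shows the smallest case.

\begin{table}[t]
\centering
\caption{The gadget for $\mu=1$ and $h=21$. Up to the names of the first three states, the axioms force $(2,2,1,16)$ at all four profiles. This violates quota at $Z$.}
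\label{tab:square}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lcc@{}}
\toprule
Profile & populations & standard quotas\\
\midrule
$X$ & $(6,6,6,60)$ & $(\frac{21}{13},\frac{21}{13},\frac{21}{13},\frac{210}{13})$\\
$Y_1$ & $(9,6,6,60)$ & $(\frac73,\frac{14}9,\frac{14}9,\frac{140}9)$\\
$Y_2$ & $(6,9,6,60)$ & $(\frac{14}9,\frac73,\frac{14}9,\frac{140}9)$\\
$Z$ & $(9,9,6,60)$ & $(\frac94,\frac94,\frac32,15)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\emph{Two forbidden pairs.}

Let $p$ be $X$, $Y_1$, or $Y_2$, let $a=f(p)$, and let $\{i,j,k\}=\{1,2,3\}$. We claim:
\begin{enumerate}
\item[(i)] if $p_i=p_j=\alpha$, then $(a_i,a_j)\ne(\mu,\mu)$;
\item[(ii)] if $(p_i,p_j)=(\beta,\alpha)$, then $(a_i,a_j)\ne(\mu+2,\mu+1)$.
\end{enumerate}
Project state $k$. The new standard quotas of states $i,j,4$ are their populations multiplied by
\[
 \lambda=\frac{h-a_k}{4g+p_i+p_j}.
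\]
In case (i), $a_k\le\mu+2$, so the numerator is at least $g+2\mu+1$, while the denominator is $4g+8\mu+4$. In case (ii), $a_k\le\mu+1$, so the numerator is at least $g+2\mu+2$, while the denominator is $4g+8\mu+7$. Thus $\lambda\ge\frac14$ in both cases. The projected profile $p'$ therefore lies in $\D_\mu$, and Lemma~\ref{lem:projection} gives $f(p')=a$. Since $q_k'=a_k$, quota for state 4 reads
\begin{equation}
 |a_i+a_j-\lambda(p_i+p_j)|<1.
 \label{eq:pair}
\end{equation}
In case (i), $\lambda(p_i+p_j)\ge2\mu+1$, so \eqref{eq:pair} excludes $a_i+a_j=2\mu$. In case (ii), $a_k\ge\mu$ gives
\[
 \lambda(p_i+p_j)\le\frac{(g+2\mu+3)(8\mu+7)}{4g+8\mu+7}\le2\mu+2,
\]
where the last inequality is equivalent to $g\ge8\mu+7$. So \eqref{eq:pair} excludes $a_i+a_j=2\mu+3$. This proves the claim.

\noindent\emph{Propagation around the square.}

At $X$, inequality \eqref{eq:small} gives $q_4>g+1$. The first three states therefore receive at most $3\mu+2$ seats together, and at least one of them receives $\mu$. By (i), exactly one does. Renaming the first three states preserves $X$, the domain, and both axioms, so we may assume that
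\[
 f(X)=(\mu+1,\mu+1,\mu,g+1).
\]

If state 1 received $\mu+2$ seats at $Y_1$, then (ii) would leave states 2 and 3 with $\mu$ seats each, contrary to (i). Hence $f_1(Y_1)=\mu+1=f_1(X)$, and non-bossiness gives $f(Y_1)=f(X)$. The same argument for state 2 gives $f(Y_2)=f(X)$.

At $Z$ we have $q_4=g$, so $f_4(Z)=g$ and the first three states share $3\mu+3$ seats. States 1 and 2 cannot both receive $\mu+2$, so one of them receives $\mu+1$. If it is state 1, non-bossiness gives $f(Z)=f(Y_2)$. If it is state 2, it gives $f(Z)=f(Y_1)$. Either way $f_4(Z)=g+1$, a contradiction.
\end{proof}

For five or more states, projections can be combined with the pigeonhole step of G\"olz et al.\ \cite{gpp}.

\begin{theorem}
\label{thm:more}
Fix integers $n\ge5$ and $\mu\ge1$. For all sufficiently large $h$, no solution on $\D_\mu$ is non-bossy and satisfies quota. If $n\ge11$, the same holds on $\D_\mu\cap\M$.
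\end{theorem}

\begin{proof}
Take $\ell=1$ for the first assertion and $\ell=2$ for the second, and suppose that $f$ has both properties. Give $n-\ell\ge5\ell-1$ small states the standard quota $\mu+\frac75$, and let $\ell$ equal large states share the rest. Let $a$ be the allocation chosen by $f$. Either at least $2\ell$ small states are rounded up, or at least $3\ell$ are rounded down. Hence some set $S$ of small states has $|\sum_{i\in S}(a_i-q_i)|=6\ell/5$.

Project the small states outside $S$ one after another. Projecting $k$ multiplies the other standard quotas by $(h-a_k)/(h-q_k)=1+O(1/h)$, with constants depending only on $n$ and $\mu$. For large $h$ all the resulting profiles lie in $\D_\mu$. When $\ell=2$ they also lie in $\M$, because the two largest populations remain equal. By Lemma~\ref{lem:projection}, the allocation remains $a$.

At the last profile, each projected state has $a_k-q_k=O(1/h)$, and each standard quota in $S$ has moved by $O(1/h)$. The differences $a_i-q_i$ sum to zero, so some large state has $|a_i-q_i|\ge\frac65-O(1/h)$. This contradicts quota.
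\end{proof}

\begin{corollary}
For four states and each fixed $h\ge21$, no solution on $\D_1$ that satisfies quota is coherent, and none is population monotone.
\end{corollary}

\begin{proof}
Each property implies non-bossiness. Apply Theorem~\ref{thm:four} with $\mu=1$.
\end{proof}

On $\D_\mu$, quota gives every state at least $\mu$ seats. The two theorems thus also cover systems that guarantee such a minimum.

\section{A non-bossy solution with bounded error}

The proof of Theorem~\ref{thm:more} collects the rounding errors of many states on a single one. This suggests that non-bossiness should force an error growing with $n$. On $\D_1$ it does not.

\begin{theorem}
\label{thm:upper}
For all $h\ge n\ge2$, there is
\begin{enumerate}
\item[(a)] a non-bossy solution on $\D_1\cap\M$ with error at most $9$;
\item[(b)] a non-bossy solution on $\D_1$ with error at most $3000$.
\end{enumerate}
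\end{theorem}

The constants are not optimized. Both constructions slice the profiles into thin layers and use a fixed divisor on each piece. A change of layer can affect all states and can be caused by any of them, so each state's seat number will record the layer modulo three.

Two devices are needed. First, for any set $I$ of at least two states, we fix bijections $r_i:\mathbb{Z}/3\mathbb{Z}\to\{0,1,2\}$, $i\in I$, such that
\begin{equation}
 \sum_{i\in I}r_i(s)=|I|\qquad\text{for every }s.
 \label{eq:marks}
\end{equation}
To obtain them, split $I$ into pairs and at most one triple. For $s\in\{0,1,2\}$, use $s$ and $2-s$ on a pair, and use $s,s+1,s+2$ reduced modulo three on the triple.

Second, given $b\in\Znn^I$ and an integer $H\ge\sum_i b_i$, define $G(b,H)$ as follows. Give $b_i$ units to each state $i$. Then deal the remaining $t=H-\sum_i b_i$ units one at a time, cyclically in order of index, starting from the first state of $I$.

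\begin{lemma}[Cyclic dealing]
\label{lem:deal}
Let $b,b'\in\Znn^I$ have sums at most $H$. Suppose that $b_j'>b_j$ and that $b_i'\le b_i$ for all $i\ne j$. If $G_j(b',H)=G_j(b,H)$, then $G(b',H)=G(b,H)$.
\end{lemma}

\begin{proof}
Let $\Delta=b_j'-b_j$. In passing from $b$ to $b'$, the deal becomes shorter by at most $\Delta$ units, with equality only if $b_i'=b_i$ for all $i\ne j$. State $j$ loses exactly $\Delta$ dealt units. Hence equality holds, and every withdrawn unit belonged to $j$. No other state is affected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]

\

\noindent\emph{The allocation.}

By \eqref{eq:webster} we may assume that $n\ge3$. Write $h=3H+n+z$ with $z\in\{0,1,2\}$, and put $\delta=8/h$ and $\rho=1+\delta$. For $p\in\D_1\cap\M$, define the integer $s$ by $\rho^{s-1}<P\le\rho^s$, and let
\[
 x_i=\frac{hp_i}{\rho^s},\qquad b_i=\left\lfloor\frac{(x_i-1)^+}{3}\right\rfloor.
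\]
Then $0\le q_i-x_i<\delta q_i\le4$ and $x_i-4<3b_i\le q_i-1$. Summing these bounds shows that the integer $t=H-\sum_i b_i$ satisfies
\[
 -z\le3t<3n+8.
\]
Thus $0\le t\le2n$, so $c=G(b,H)$ is defined and $0\le c_i-b_i\le2$. Using \eqref{eq:marks} with $I=N$, give state $i$
\[
 3c_i+r_i(s)
\]
seats, and give the remaining $z$ seats to state 1. This allocation $a$ is nonnegative, has total $h$, and satisfies $q_i-8<a_i\le q_i+9$.

\noindent\emph{Non-bossiness.}

Let $p,p'\in\D_1\cap\M$ differ only in that $p_j'>p_j$, and suppose that $a_j'=a_j$. Reducing modulo three shows that $s'\equiv s\pmod 3$ and $c_j'=c_j$. It suffices to prove that $c'=c$. If $s'=s$, then either $b'=b$ or Lemma~\ref{lem:deal} applies.

Otherwise $s'\ge s+3$, and $b_i'\le b_i$ for $i\ne j$. Let $Q=P-p_j$. Since $p'\in\M$, we have $Q\ge P'/2>\rho^{s'-1}/2$. Therefore
\begin{align*}
 x_j'-x_j
 &>h\left(\frac1\rho-\frac{Q}{\rho^{s'}}\right)-h\left(1-\frac{Q}{\rho^{s}}\right)\\
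 &\ge h\left(\frac{\rho^3-1}{2\rho}-\frac{\delta}{\rho}\right)\ge\frac{h\delta}{2}=4.
\end{align*}
Hence $b_j'>b_j$, and Lemma~\ref{lem:deal} gives $c'=c$.
\end{proof}

A state with almost the whole population can cross many of these layers while its standard quota hardly moves. For part (b), we treat the largest state separately and identify it by a fourth residue.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]

\

\noindent\emph{The layers.}

If $n\le6000$, use Webster's solution. If $h<n+33$, all standard quotas lie in $[1,33]$, and any constant allocation with positive entries will do. Assume from now on that $n>6000$ and $h\ge n+33$. Write $h=4H+n+2+z$ with $z\in\{0,1,2,3\}$, and put $\delta=600/h<\frac1{10}$ and $\rho=1+\delta$.

For $p\in\D_1$, call the most populous state $m$ the \emph{leader}, breaking ties by index. Let $R=P-p_m$ and $\kappa=\lceil\log_2p_m\rceil$, so that $P\le R+2^\kappa<2P$. Define the integer $s$ by $\rho^{s-1}<R+2^\kappa\le\rho^s$, and let
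\[
 \widetilde R=\rho^s-2^\kappa,\qquad v_i=\frac{hp_i}{p_m+\widetilde R}\quad(i\in N).
\]
Then $0\le\widetilde R-R<\delta\rho^{s-1}<2\delta P$, and consequently
\begin{equation}
 v_i\le q_i\le1.2\,v_i,\qquad \sum_{i\in N}(q_i-v_i)<1200.
 \label{eq:v}
\end{equation}

\noindent\emph{The allocation.}

For the leader, put
\[
 u=\left\lfloor\frac{(v_m-40)^+}{32}\right\rfloor,\qquad c_m=8u+(\kappa\bmod8),
\]
so that $0\le v_m-32u<72$. For $i\ne m$, put
\[
 x_i=\frac{(h-32u-72)p_i}{\widetilde R},\qquad
 b_i=\left\lfloor\frac{(x_i-40)^+}{4}\right\rfloor.
\]
Since $v_i=(h-v_m)p_i/\widetilde R$ and $h-v_m\ge n-1$, we have
\begin{equation}
 0<x_i\le v_i,\qquad \sum_{i\ne m}(v_i-x_i)\le72.
 \label{eq:x}
\end{equation}

Let $t=H-c_m-\sum_{i\ne m}b_i$. The inequalities $4c_m\le(q_m-40)^++28$ and $4b_i\le(q_i-40)^+$ give
\[
 4t\ge\sum_{i\in N}\min\{q_i-1,39\}-33\ge0,
\]
because the numbers $q_i-1$ are nonnegative and sum to $h-n\ge33$. In the other direction, $4c_m>v_m-72$ and $4b_i>x_i-44$. With \eqref{eq:v} and \eqref{eq:x}, these give
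\[
 4t<1344-n+44(n-1)<44(n-1).
\]
We may therefore set $(c_i)_{i\ne m}=G(b,H-c_m)$, and each state is dealt at most eleven units. It follows that
\begin{equation}
 -116<4c_i-v_i\le44\qquad(i\in N),
 \label{eq:c}
\end{equation}
where the case $i=m$ comes directly from the definition of $c_m$.

Use \eqref{eq:marks} with $I=N\setminus\{m\}$. Give $4c_m+3$ seats to the leader and $4c_i+r_i(s)$ seats to each $i\ne m$, and give the remaining $z$ seats to state 1. This allocation $a$ is nonnegative and has total $h$. By \eqref{eq:v} and \eqref{eq:c}, $|a_i-q_i|<1316$ for all $i$.

Now let $p,p'\in\D_1$ differ only in that $p_j'>p_j$, and suppose that $a_j'=a_j$. Reducing modulo four shows that $j$ is the leader at both profiles or at neither, and that $c_j'=c_j$.

\noindent\emph{A change by the leader.}

If $j=m$ at both profiles, then $R'=R$, $u'=u$, and $\kappa'\equiv\kappa\pmod8$. From $u'=u$ we get $v_m'<q_m+72$. By \eqref{eq:v} and $q_m\ge1$, this gives $q_m'<88q_m$ and $q_m'-q_m<1272$. As $h-q_m'\ge n-1\ge6000$,
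\[
 \frac{p_m'}{p_m}=\frac{q_m'}{q_m}\cdot\frac{h-q_m}{h-q_m'}<88\cdot1.22<2^7.
\]
Thus $0\le\kappa'-\kappa\le7$, and so $\kappa'=\kappa$. The allocation depends on $p_m$ only through $\kappa$ and $u$. Hence $a'=a$.

\noindent\emph{A change by another state.}

If $j$ is the leader at neither profile, then $m$ and $\kappa$ are unchanged, and the residue of $a_j$ gives $s'\equiv s\pmod3$. If $s'=s$, then $\widetilde R$, $u$, $c_m$, and all $b_i$ with $i\ne j$ are unchanged, while $b_j'\ge b_j$. Either $b'=b$ or Lemma~\ref{lem:deal} applies, and so $a'=a$.

It remains to exclude $s'\ge s+3$. In that case, put $\Delta=p_j'-p_j$ and $e=\widetilde R'-R'$. From $\Delta>\rho^{s'-1}-\rho^s$ and $0\le e<\delta\rho^{s'-1}$ we obtain
\[
 \Delta>2\delta P,\qquad \frac e\Delta<\frac{\rho^2}{\rho+1}<0.6.
\]
Since $j$ is not the leader, $p_j/P\le\frac12$. Hence
\begin{align*}
 v_j'-v_j\ge v_j'-q_j
 &=h\,\frac{\Delta-(p_j/P)(\Delta+e)}{P+\Delta+e}\\
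 &>\frac{0.2\,h\Delta}{P+1.6\,\Delta}
 >\frac{0.4\,h\delta}{1+3.2\,\delta}>180.
\end{align*}
But \eqref{eq:c} and $c_j'=c_j$ give $v_j'-v_j<160$, a contradiction.
\end{proof}

\section{A square-root lower bound with small states}

Recording the layer costs one seat per state on average, which is why Theorem~\ref{thm:upper} assumes $q_i\ge1$. The assumption cannot simply be dropped, whatever construction is used.

\begin{theorem}
\label{thm:lower}
Let $E$ be a positive integer, let $h\ge20E$, and let $n\ge1000E^2$. Every non-bossy solution on $\M$ has error greater than $E$.
\end{theorem}

The plan is to shrink many states that hold no seat, without changing the allocation. The obstacle is that, in the absence of monotonicity, a state may gain a seat by shrinking. The next lemma finds a profile at which this obstacle can be bypassed. Its deletion step is a standard way of forcing large positive codegrees in a hypergraph (see \cite{kmv2015}), and its induction resembles the reconstruction of low-sensitivity Boolean functions in \cite{gnstw2016}. Write $U+i$ and $U-i$ for adding and removing an element, and $[d]=\{1,\dots,d\}$.

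\begin{lemma}[Simultaneous removal]
\label{lem:removal}
Let $K,M,d$ be positive integers with $d\ge(2K+1)M$. Suppose that each $U\subseteq[d]$ with $|U|\le M$ has an outcome $F(U)$, and that this outcome determines a set $S(U)\subseteq[d]$ of size at most $K$. Suppose also that
\begin{equation}
 F(U)=F(U-j)\quad\text{if }j\in U\setminus\bigl(S(U)\cup S(U-j)\bigr).
 \label{eq:local}
\end{equation}
Then some $M$-element set $T$ satisfies $F(T\cap S(T))=F(T)$.
\end{lemma}

\begin{proof}
Call $j$ \emph{free} in $T$ if $j\in T\setminus S(T)$. For an $(M-1)$-element set $V$ and $i\notin V$, call $V+i$ a \emph{free extension} of $V$ if $i$ is free in $V+i$.

Start with all $M$-element sets. First, for each $(M-1)$-element set $V$ and each $j\in S(V)\setminus V$, delete $V+j$. By \eqref{eq:local}, every surviving free extension of a set $V$ has outcome $F(V)$. Next, as long as some $V$ has between one and $K$ surviving free extensions, delete them. Each $V$ is used at most once in this second stage. The total number of deletions is at most
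\[
 2K\binom d{M-1}<\frac{d-M+1}{M}\binom d{M-1}=\binom dM,
\]
so a nonempty family $\mathcal G$ survives. It has the following property: if $j$ is free in $T\in\mathcal G$, then $T-j$ has more than $K$ free extensions in $\mathcal G$, and all of them have outcome $F(T)$.

We claim that $F(U)=F(T)$ whenever $T\in\mathcal G$ and $T\cap S(T)\subseteq U\subseteq T$. We use downward induction on $|U|$, the case $|U|=M$ being trivial. If $|U|<M$, choose $j\in T\setminus U$; it is free in $T$. Since $|S(U)|\le K$, the set $T-j$ has a free extension $T'=T-j+i\in\mathcal G$ with $i\notin S(U)$. Then $F(T')=F(T)$, so $S(T')=S(T)$, and this set contains neither $i$ nor $j$. Thus $i\notin U$ and
\[
 T'\cap S(T')\subseteq U+i\subseteq T'.
\]
By induction $F(U+i)=F(T')=F(T)$. In particular $i\notin S(U+i)$, and \eqref{eq:local} gives $F(U)=F(U+i)=F(T)$. This proves the claim, and the case $U=T\cap S(T)$ proves the lemma.
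\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $f$ is non-bossy on $\M$ with error at most $E$. Put $d=n-2$, $K=12E$, and $M=36E$. Then $(2K+1)M\le900E^2\le d$. Choose an integer $B>1$ so large that $W=MB+d-M$ satisfies $KB+d\le\frac25W$.

For $U\subseteq[d]$ with $|U|\le M$, define a profile $p(U)$ as follows. The small states $1,\dots,d$ have population $B$ if they belong to $U$ and population one otherwise. The two remaining, large states each have population $(h-10E)W/(20E)\ge W/2$. Since their populations are equal and exceed $B$, we have $p(U)\in\M$. Let $F(U)=f(p(U))$, and let $S(U)$ be the set of small states that receive a seat.

The standard quotas of the small states sum to at most $10E$, with equality when $|U|=M$. Each large state falls short by at most $E$, so the small states receive at most $12E$ seats. Hence $|S(U)|\le K$. Condition \eqref{eq:local} is non-bossiness for a state that has no seat before or after its change. By Lemma~\ref{lem:removal}, there are sets $T$ and $U$ with $|T|=M$, $|U|\le K$, and $F(U)=F(T)$.

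At $p(U)$, the small states have total population at most $\frac25W$. Their standard quotas therefore sum to at most
\[
 \frac{4Eh}{h-6E}\le\frac{40E}{7}<6E.
\]
At $p(T)$ this sum is $10E$. The standard quota of each large state thus differs by more than $2E$ between the two profiles, while its seat number is the same. This contradicts the assumed error bound.
\end{proof}

There are two cases in which the argument gives the correct order of magnitude. Call a solution \emph{own-population monotone} if $f_k(p)$ is nondecreasing in $p_k$ when the other populations are fixed.

\begin{corollary}
Consider solutions defined on all profiles.
\begin{enumerate}
\item[(a)] For $32\le h\le\sqrt n$, the optimal error of a non-bossy solution is $\Theta(h)$.
\item[(b)] For $h\ge n\ge38$, the optimal error of a non-bossy, own-population monotone solution is $\Theta(n)$.
\end{enumerate}
\end{corollary}

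\begin{proof}
For (a), apply Theorem~\ref{thm:lower} with $E=\lfloor h/32\rfloor$, and note that no solution has error above $h$.

For (b), a state without a seat cannot gain one by shrinking. In the preceding proof, the free elements of any $M$-element set can then be removed one at a time without changing the outcome. Lemma~\ref{lem:removal} is not needed, and $d\ge M$ suffices. We may thus take $E=\lfloor(n-2)/36\rfloor$. Webster's solution is own-population monotone, so \eqref{eq:webster} gives the upper bound.
\end{proof}

\section{Interpretation as labeled quantization}

Following \cite{varshney}, one can view a solution as a quantizer that divides the profiles into cells $f^{-1}(a)$ with labels $a$. Non-bossiness says that, along any line parallel to the $k$th population axis, the $k$th entry of the label identifies the cell.

Under quota, each cell is closed under projections, and projections concentrate rounding error on the large states. This explains the different proofs for four and five states. If five standard quotas all have fractional part $\frac25$, every quota allocation has total excess $\sum_i(a_i-q_i)^+=\frac65$, and one starting profile is enough. With four states, rounding up the $t$ largest fractional parts leaves a total excess of at most $t-t^2/4\le1$. The proof of Theorem~\ref{thm:four} makes up for the missing excess by linking four profiles.

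Without quota, cells need not be closed under projections. A boundary between cells may then be crossed in every coordinate direction, provided that the labels on its two sides differ in every entry. The residues in \eqref{eq:marks} supply such labels. In Theorem~\ref{thm:lower}, almost all entries of every label are zero, so they are unavailable.

\section{Conclusion and open problems}

The four-state impossibility does not depend on monotonicity or on comparisons between house sizes. In every house of at least 21 seats, a four-state rule that satisfies quota sometimes lets a revision of one state's census move a seat between two other states while the first state's delegation stays the same. When every standard quota is at least one, this behavior can be eliminated at a cost bounded independently of the number of states. When standard quotas may be arbitrarily small, it cannot.

The solutions of Theorem~\ref{thm:upper} are not proposals for practical use: they treat states asymmetrically and offer no monotonicity guarantee. Their role is to show that any lower bound on $\D_1$ that grows with $n$ must use more than non-bossiness.

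Three questions remain. First, we have not determined which house sizes below 21 admit a non-bossy quota solution for four states. Second, on unrestricted profiles with $h\ge n$, our bounds on the optimal error do not match: they are $\Omega(\sqrt n)$ and $(n-1)/2$. Third, it is open whether the error remains bounded on $\D_\mu$ for every fixed $0<\mu<1$.

\end{document}
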